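# Abate–Whitt methods with bounded weights and the "1/9" problem with bounded residues

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Abate–Whitt method inverts a Laplace transform through a weighted sum of $N$ of its values. Its truncation error is governed by a rational approximation of the exponential, and its rounding error by the size of the weights. We determine the asymptotic trade-off between cost, accuracy and weights on the negative real axis, the domain relevant to bounded completely monotone functions. The least number of nodes that gives accuracy $e^{-L}$ with weights at most $W$ is asymptotic to $L\,F(\log W/L)$ as $L\to\infty$, uniformly in $W\ge2$, where $F$ is defined by explicit integrals. The rate $9.289^{-N}$ of the "1/9" theorem requires weights as large as $e^{(\alpha_*+o(1))L}$, with $\alpha_*\approx0.176$. With bounded weights, $(2/\pi^2+o(1))L\log L$ nodes are necessary and sufficient. We also find the trade-off on the discs $B(-r,r)$ of queuing theory, when $\log W/L$ is fixed, $r/L\to\infty$ and $\log\log r=o(L)$.

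## 1 Introduction

In many models a function $f$ on $(0,\infty)$ is available only through its Laplace transform $\widehat f(s)=\int_0^\infty e^{-st}f(t)\,dt$. An *Abate–Whitt method* [1], with distinct nodes $\beta_j$ and nonzero weights $w_j$, approximates $f(t)$ by
$$f_N(t)=\sum_{j=1}^N\frac{w_j}{t}\,\widehat f\Big(\frac{\beta_j}{t}\Big).$$
For several classes of functions, Deniskin and Poloni [5] bound its error in terms of the *rational approximant*
$$R(z)=\sum_{j=1}^N\frac{w_j}{\beta_j-z}.$$
They call the method *$\varepsilon$-accurate on $\Omega$* if $|e^z-R(z)|\le\varepsilon$ on $\Omega$. We consider two of their domains.

- **The half-line $\mathbb R^-=(-\infty,0]$.** If $f(t)=\int e^{-xt}d\mu(x)$, then $f(t)-f_N(t)=\int(e^{-xt}-R(-xt))\,d\mu(x)$. The accuracy on $\mathbb R^-$ is therefore exactly the worst-case error for completely monotone functions with $f(0)=1$.
- **The disc $B(-r,r)$.** With $r=\lambda t$, accuracy on this disc bounds the error for the first-return density of a fluid queue with uniformization rate $\lambda$ [5, Theorem 5.6].

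Errors in the values of $\widehat f$ are multiplied by the weights. The computations in [5] show that the weights grow as $\varepsilon$ decreases, and controlling this growth is left there for future work. We determine, to leading order, how small the weights can be for a given cost and accuracy.

Section 2 states the main theorem, which concerns the half-line. Section 3 describes the curve on which the nodes should lie. In Section 4 we construct the methods, and in Section 5 we prove that they are asymptotically optimal. Weights of subexponential size need a separate argument, given in Section 6. Section 7 treats the disc.

### 1.1 Notation

We write $\mathbb C^+$ for the open upper half-plane and $B(c,r)$ for a closed disc. Square roots are principal unless stated otherwise. The complete elliptic integrals of modulus $k$ are $\mathsf K,\mathsf K',\mathsf E$. The mass of a measure $\nu$ is $|\nu|$. Standard facts on subharmonic functions can be found in [13].

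## 2 Abate–Whitt methods with bounded weights

**Definition 2.1.** Let $N_\Omega(\varepsilon,W)$ be the least number of nodes of a method that is $\varepsilon$-accurate on $\Omega$ and satisfies $\max_j|w_j|\le W$.

For $\Omega=\mathbb R^-$ and $W=\infty$ this is the "1/9" problem, which goes back to Cody, Meinardus and Varga [4]. Let $k=0.9089\ldots$ be the root of $\mathsf K=2\mathsf E$. The best error decays like $H^N$, where
$$H=e^{-\pi\mathsf K'/\mathsf K}=1/9.289\ldots$$
is Halphen's constant. This value was identified by Magnus [11] and proved by Gonchar and Rakhmanov [8]. Aptekarev [2] found the constant factor, and Xue and Zhang [17] showed that the optimal rate determines the distribution of the poles. The connection with Laplace inversion is developed in [16]. These results place no constraint on the residues.

Rounding errors have instead been controlled by tuning particular contours [6, 10]. The closest result is due to López-Fernández, Palencia and Schädle [10]. Their trapezoidal rules on hyperbolas trade accuracy against amplification, and reach an error $O(e^{-cN/\log N})$ when amplification is suppressed. Horning and Trefethen [9] ask when the weights of quadrature rules derived from rational approximation remain uniformly summable. We know of no published lower bound for $N_{\mathbb R^-}(\varepsilon,W)$ that depends on $W$.

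**Theorem 2.2.** *Let $F$ be the function of Definition 3.2. As $L\to\infty$,*
$$N_{\mathbb R^-}(e^{-L},W)=(1+o(1))\,L\,F\Big(\frac{\log W}{L}\Big),\qquad\text{uniformly in }W\ge2 .$$
*The function $F$ is continuous on $(0,\infty)$. It decreases strictly on an interval $(0,\alpha_*]$ and equals $1/\log(1/H)$ on $[\alpha_*,\infty)$. Moreover,*
$$F(\alpha)=\frac2{\pi^2}\log\frac1\alpha+O(1)\qquad(\alpha\to0).\tag{1}$$

Numerically, $\alpha_*\approx0.176$. This value is not used in the proofs. The following consequences are immediate.

**Corollary 2.3.** *Consider a sequence of methods with $N\to\infty$ nodes and errors $\varepsilon_N$ on $\mathbb R^-$.*

1. *If $\varepsilon_N^{1/N}\to H$, then $\max|w_j|\ge\varepsilon_N^{-\alpha_*+o(1)}$, and this is best possible.*
2. *If $\varepsilon_N$ decays geometrically, at any rate, then $\max|w_j|$ grows at least geometrically.*
3. *For fixed $W\ge2$, we have $N_{\mathbb R^-}(\varepsilon,W)\sim\frac2{\pi^2}\log\frac1\varepsilon\,\log\log\frac1\varepsilon$.*

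In particular, the factor $\log N$ in [10] cannot be removed by any method with bounded weights.

We need two tools. The first produces a method from a meromorphic function that is close to $1$ near $\Omega$ and close to $0$ far to its right.

**Lemma 2.4.** *Let $\mathcal C$ be a circle, or a parabola $\operatorname{Re}\sqrt z=\mathrm{const}$, that surrounds $\Omega$. Let $U$ be a bounded domain outside $\mathcal C$, with piecewise smooth boundary, such that $\mathcal C_0=\partial U\cap\mathcal C$ is an arc. Let $K$ be meromorphic near $\overline U$, with simple poles $\beta_j\in U$ and no poles on $\partial U$. Set $w_j=-e^{\beta_j}\operatorname{Res}_{\beta_j}K$. Then, for $z\in\Omega$,*
$$2\pi|e^z-R(z)|\le\int_{\mathcal C_0}\frac{|e^x(1-K(x))|}{|x-z|}|dx|+\int_{\partial U\setminus\mathcal C_0}\frac{|e^xK(x)|}{|x-z|}|dx|+\int_{\mathcal C\setminus\mathcal C_0}\frac{|e^x|}{|x-z|}|dx| .$$

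*Proof.* We have $2\pi i\,e^z=\int_{\mathcal C}\frac{e^x}{x-z}dx$ and $2\pi i\,R(z)=-\int_{\partial U}\frac{e^xK(x)}{x-z}dx$. The two contours traverse $\mathcal C_0$ in opposite directions. ∎

The second tool extends the error bound off the half-line. The Green function of the right half-plane is $\mathcal G(s,s')=\log\big|\frac{s+\overline{s'}}{s-s'}\big|$. For $y\ge0$, put
$$V_y(z)=\sum_j\mathcal G\big(\sqrt{z+y},\sqrt{\beta_j+y}\big).$$

**Lemma 2.5.** *If a method is $e^{-L}$-accurate on $\mathbb R^-$ and $L\ge1$, then*
$$\log|R(z)|\le-L+\log2+V_L(z),\tag{2}$$
$$\log|e^z-R(z)|\le-L+4\sqrt L\operatorname{Re}\sqrt z+V_0(z)\qquad(\operatorname{Re}z\le L).\tag{3}$$

*Proof.* The function $\log|R|-V_y$ is subharmonic and bounded above off $(-\infty,-y]$. On this ray, $|R|\le e^{-y}+e^{-L}$. The maximum principle gives (2) for $y=L$, and $\log|R|-V_0\le\log2$ for $y=0$.

Hence $\log|e^z-R|-V_0\le L+\log3$ for $\operatorname{Re}z\le L$. On the line $\operatorname{Re}z=L$ we have $\operatorname{Re}\sqrt z\ge\sqrt L$. So (3) holds on this line and on $\mathbb R^-$, and the maximum principle gives it between them. ∎

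## 3 The optimal contour

A node $\beta$ typically has a weight of size $e^{\operatorname{Re}\beta}$. One therefore expects the curve of nodes of the "1/9" problem to be pressed against a vertical wall. We find the resulting curve by the hodograph method of free-streamline theory. The derivative $\Psi$ of the complex potential is the same as in the classical problem [8, 11], but it is composed with a conformal map onto a slit half-plane.

### 3.1 The function $F$

Let $\theta=2\arcsin k$ and $t_0=e^{i\theta}$, and consider the differential
$$\omega=\frac{dt}{\sqrt t\,\sqrt{1-2t\cos\theta+t^2}},$$
which is positive on $(0,\infty)$. Integrals from a positive point to $t_0$ follow the upper side of the real axis to $1$, and then the arc $t=e^{i\vartheta}$, $0<\vartheta<\theta$.

On this arc $\omega=i\,d\vartheta/\sqrt{2\cos\vartheta-2\cos\theta}$. The substitution $\sin(\vartheta/2)=k\sin x$ gives
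$$\int_1^{t_0}\omega=i\mathsf K,\qquad\int_1^{t_0}\frac\omega t=2k+i(2\mathsf E-\mathsf K)=2k .$$
Since $1-2t\cos\theta+t^2\ge4k^2t$, we have $\int_1^\infty\omega/t\le1/(2k)<2k$. Hence there is a constant $c>0$ such that
$$\Psi(t)=c\int_t^{t_0}\frac\omega t\qquad\text{satisfies}\qquad\Psi(+\infty)=1 .$$
On $(0,\infty)$ this function decreases from $\infty$ to $1$, and $\Psi(t)=2ct^{-1/2}+O(1)$ near $0$.

For $0\le u\le v\le1$, let $\xi(t)=\sqrt{(t-u)(t-v)}$ be the branch that is holomorphic off $[u,v]$ and asymptotic to $t$ at infinity. Define
$$P(u,v)=\operatorname{Re}\int_v^{t_0}\frac{\xi\,\omega}t,$$
and, for $u>0$,
$$a=\sqrt{uv},\qquad\rho=\int_0^u\Psi(t)\,\xi'(t)\,dt,\qquad M=\frac c\pi\operatorname{Im}\int_u^{t_0}\frac{\xi\,\omega}t .\tag{4}$$
We shall construct methods with about $Mn$ nodes, error $e^{-\rho n}$ and weights $e^{an}$.

The function $P(u,u)=\int_u^1(1-u/t)\,\omega-2ku$ decreases strictly from a positive to a negative value. Let $u_*\approx0.214$ be its zero.

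**Lemma 3.1.** *For $0\le u\le u_*$, the equation $P(u,v)=0$ has a unique solution $v=v(u)\in[u,1)$. It is continuous in $u$ and real-analytic on $(0,u_*)$. With this choice of $v$, the ratio $a/\rho$ increases strictly with $u$. As $u\to0$, we have $a/\rho\to0$ and $M/\rho=\frac2{\pi^2}\log(\rho/a)+O(1)$.*

*Proof.* Write $\ell[h]=\operatorname{Re}\int_v^{t_0}h\,\omega$. This number is positive if $h>0$ on $(v,1)$ and $\operatorname{Im}h<0$ on the arc. On the arc we have $\vartheta\le\arg(t-u)\le\arg(t-v)<\pi$. It follows that $P(u,1)<0$ and that, for $u<v<1$,
$$P_v=-\frac12\,\ell\Big[\frac{\xi}{t(t-v)}\Big]<0,\qquad uP_u-vP_v=\frac{v-u}2\,\ell\Big[\frac1\xi\Big]>0 .$$
Since $P(u,u)\ge0$, the first inequality gives the assertions on $v(u)$, with $v(0)>0$ and $v(u_*)=u_*$. The second gives $v'/v>-1/u$.

The function $\xi$ increases from $-a$ to $0$ on $(0,u)$. Thus $\rho/a=\int_0^1\Psi(t_x)\,dx$, where $t_x\in(0,u)$ solves
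$$(1-t/u)(1-t/v)=x^2 .$$
The left side decreases in $t$. Its logarithmic derivative in $u$ is
$$\frac t{u(u-t)}+\frac{t\,v'}{v(v-t)}>0 .$$
So $t_x$ increases with $u$, and $\rho/a$ decreases strictly.

As $u\to0$, we have $\xi'=\frac12\sqrt v\,(u-t)^{-1/2}(1+O(u))$ on $(0,u)$, whence $\rho=\pi c\sqrt v+O(\sqrt u)$. In the integral for $M$, the part over $[u,v]$ contributes $\sqrt v\log(1/u)+O(1)$, and the rest is bounded. Therefore $a/\rho\sim\sqrt u/(\pi c)$ and $M/\rho=\pi^{-2}\log(1/u)+O(1)$. ∎

**Definition 3.2.** Let $\alpha_*$ be the value of $a/\rho$ at $u=u_*$. Define $F$ on $(0,\alpha_*]$ by
$$F(a/\rho)=M/\rho\qquad(0<u\le u_*,\ v=v(u)),$$
and put $F(\alpha)=F(\alpha_*)$ for $\alpha>\alpha_*$.

By Lemma 3.1, $F$ is continuous and satisfies (1).

### 3.2 Level curves

From here to the end of the proof of Proposition 5.1, fix $u\in(0,u_*]$ and $v=v(u)$. The map $\zeta=a+\xi(t)$ is conformal from $\mathbb C^+$ onto $\mathbb C^+\setminus S$, where
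$$S=\{a+iy:|y|\le(v-u)/2\}.$$
It sends $(-\infty,0]$, $(0,u)$ and $(v,\infty)$ to $\mathbb R^-$, $(0,a)$ and $(a,\infty)$. As $t$ runs through $[u,v]$, the point $\zeta$ climbs the left side of the slit and descends its right side. For $u=u_*$, the set $S$ is a point.

We regard functions of $t$ also as functions of $\zeta$. Put $b=\zeta(t_0)$ and
$$\Phi=\int_{t_0}^t\Psi\,d\zeta=\Psi\xi+c\int_{t_0}^t\frac{\xi\,\omega}t .\tag{5}$$
In $\mathbb C^+$, the functions $\Psi$ and $\Phi$ are holomorphic multiples of $(t-t_0)^{1/2}$ and $(t-t_0)^{3/2}$, so they are defined up to a common sign. We call *principal* the branch with $\Psi>0$ for $t>0$. For this branch, $\Phi=-i\pi M$ at $t=u$, because $P(u,v)=0$.

**Lemma 3.3.** *The function $\Psi^2$ is univalent in $\mathbb C^+$ and omits $[1,\infty)$. The zero set of $\operatorname{Re}\Phi$ in $\mathbb C^+\setminus S$ consists of three arcs that meet only at $b$:*

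- *an arc $\gamma$ to the top of $S$;*
- *an arc $\gamma_1$ to $-\rho$;*
- *an arc $\gamma_0$ to $\infty$.*

*The functions $\Psi$ and $\Phi$ vanish only at $b$.*

*Proof.* On the negative axis $d\Psi$ is imaginary. The branch with $\Psi(\infty)=1$ equals $1+iy$ there, where $y$ increases from $0$ to $\infty$ as $t$ goes from $-\infty$ to $0$. So $\Psi^2$ maps the boundary of $\mathbb C^+$ bijectively onto the Jordan curve
$$[1,\infty]\cup\{(1+iy)^2:y>0\}$$
on the sphere. It is large only near $t=0$, where $\Psi^2\sim4c^2/t$, so it omits large positive imaginary values. By the argument principle it is univalent, with image one side of this curve. In particular $\Psi$ vanishes only at $b$.

For the principal branch, $\operatorname{Re}\Phi$ vanishes on $[u,v]$, since $d\zeta$ is imaginary there. It is positive on $(v,\infty)$ and negative on $[0,u)$, with value $-\rho$ at $0$. Near $t=0$, the branch $1+iy$ is the opposite of the principal one. For the branch with $\Psi(\infty)=1$ we therefore have
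$$\operatorname{Re}\Phi=\zeta+\rho\ \text{ on }\mathbb R^-,\qquad\operatorname{Re}\Phi=\operatorname{Re}\zeta+\rho+o(1)\ \text{ at }\infty .\tag{6}$$
The second relation uses $\Psi=1+O(|\zeta|^{-3/2})$.

Thus exactly one arc of the zero set ends at $-\rho$, and exactly one at $\infty$. Exactly one ends at $t=(u+v)/2$, where $d\Phi/dt$ has a simple zero if $u<v$ and is positive if $u=v$. No arc ends at another point of the slit, since there $\Phi$ is locally conformal in $\zeta$ and the slit is itself the level curve.

Three arcs leave $b$, and at every other point the zero set is a smooth curve. It contains no closed curve, by the maximum principle for $|\operatorname{Re}\Phi|$. With its ends added, it is a graph without cycles that has one vertex of degree three and three of degree one. This proves the description. Along each arc $\operatorname{Im}\Phi$ is strictly monotone, so $\Phi\ne0$ away from $b$. ∎

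The nodes will lie near the curve $\Gamma$ formed by $S$, $\gamma$ and the mirror image of $\gamma$. Together with $\gamma_0$, $\gamma_1$ and their mirror images, it divides $\mathbb C\setminus\mathbb R^-$ into:

- a bounded domain $D_1\supset(0,a)$;
- a domain $D_0\supset(a,\infty)$;
- two domains adjacent to $(-\infty,-\rho)$, whose union we call $D_\infty$.

Define a function $\varphi$, symmetric in the real axis, and a function $g$ by
$$\varphi=|\operatorname{Re}\Phi|\ \text{ on }\overline{D_0\cup D_1},\qquad\varphi=-|\operatorname{Re}\Phi|\ \text{ on }\overline{D_\infty},\qquad g=\operatorname{Re}\zeta-\varphi .$$
Both are harmonic off $\mathbb R^-\cup\Gamma$. By (6), $g$ is continuous on the sphere and equals $-\rho$ on $\mathbb R^-\cup\{\infty\}$.

**Lemma 3.4.** *The curve $\Gamma$ lies in the half-plane $\operatorname{Re}\zeta\le a$.*

*Proof.* Otherwise, the maximum of $\operatorname{Re}\zeta$ on $\Gamma$ is attained at some $\zeta_1\in\gamma\setminus S$. Since $g=\operatorname{Re}\zeta$ on $\Gamma$, this point is a global maximum of $g$. Hence $\varphi(\zeta_1+x)\ge x$ for $x>0$, which gives $|\operatorname{Re}\Psi|\ge1$ at $\zeta_1$. In particular $\zeta_1\neq b$. So $\gamma$ has a vertical tangent at $\zeta_1$, and $\Psi$ is real there. Then $\Psi^2\in[1,\infty)$, contrary to Lemma 3.3. ∎

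The domain $D=D_0\cup D_1\cup(\Gamma\setminus\{b,\bar b\})$ is simply connected. On $D$, let $\sigma$ be the principal branch of $\operatorname{Re}\Phi$, extended by symmetry. Thus $\sigma=\varphi$ on $D_0$ and $\sigma=-\varphi$ on $D_1$.

For $j=0,1$, let $\mu_j$ be the measure $|\Psi||d\zeta|/(2\pi)$ on $\Gamma$, where $\Psi$ takes its boundary values from $D_j$. These measures agree off $S$. On $S$ we have $\mu_1\ge\mu_0$, because $\Psi$ decreases on $[u,v]$. Put $\nu=\mu_1-\mu_0$. Computing the jumps of the normal derivatives gives three facts.

- In $D$, the function $-\sigma$ is subharmonic with Riesz measure $\nu$.
- In $D$, the function $\max(-\sigma,0)$ has Riesz measure $\mu_1$.
- Off $\mathbb R^-$, the function $\varphi$ has Riesz measure $\mu_0+\mu_1$.

Along the left side of the slit and then along $\gamma$, the function $\operatorname{Im}\Phi$ increases from $-\pi M$ to $0$. Hence
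$$|\mu_1|=M,\qquad|\mu_0+\mu_1|=2M-|\nu| .\tag{7}$$

*Remark 3.5.* Letting $t\to\infty$ in (5) and using (6) gives $\rho+a=c\operatorname{Re}\int_{t_0}^\infty\xi\omega/t$. For $u=u_*$ we have $\xi=t-a$, so $\rho=c\int_1^\infty\omega=c\mathsf K'$ and $M=c\mathsf K/\pi$. Therefore $F(\alpha_*)=1/\log(1/H)$.

## 4 Construction of optimal methods

We glue two explicit functions and restore analyticity by a small change of variable. Quasiconformal corrections of this kind are classical in value distribution theory [7]. The Airy model at $b$ comes from turning-point theory [12].

**Proposition 4.1.** *Let $U\supset\Gamma$ be a bounded open set, symmetric in the real axis, whose closure avoids $\mathbb R^-$. For large real $n$ there are meromorphic functions $K_n$ on $U$, with $K_n(\bar\zeta)=\overline{K_n(\zeta)}$, that have the following properties. All limits are locally uniform.*

*(a) $\frac1n\log|K_n|\to-\varphi$ on $U\setminus\overline{D_1}$, and $\frac1n\log|1-K_n|\to-\varphi$ on $U\setminus\overline{D_0}$.*

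*(b) $\frac1n\log|K_n/(1-K_n)|\to-\sigma$ on $(U\cap D)\setminus S$. In any fixed neighbourhood of $S$ that is relatively compact in $U\cap D$, the function $K_n$ has $|\nu|n+o(n)$ zeros.*

*(c) $K_n$ has $Mn+o(n)$ poles. They are simple, their residues are $O(1)$, and their distance from $\Gamma$ is $o(1)$.*

*Proof.* **Step 1: a model near $S$.** Write
$$-\sigma(\zeta)=\int\log|\zeta-\zeta'|\,d\nu(\zeta')+\operatorname{Re}\Theta(\zeta),$$
with $\Theta$ holomorphic in $D$ and real on $(0,\infty)$. The integral is even in $\operatorname{Re}\zeta-a$. So, on $S$, the number $-\operatorname{Re}\Theta'$ is the mean of the two boundary values of $\Psi$, and is at least $1$. Choose a closed rectangle $Q\subset U\cap D$, with $S$ in its interior, on which $\operatorname{Re}\Theta'\le-1/2$.

Take monic real polynomials $p_n$ with zeros on $S$, whose zero-counting measures, divided by $n$, converge weakly to $\nu$. If $\nu=0$, take $p_n=1$. Then $\frac1n\log|p_ne^{n\Theta}|$ converges to $-\sigma$ locally uniformly on $D\setminus S$. Since $\sigma$ is continuous, it is also at most $-\sigma+o(1)$ uniformly on $Q$.

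By Lemma 3.4, $\sigma\ge0$ on $Q\cap\{\operatorname{Re}\zeta\ge a\}$. We can therefore choose $\epsilon_n\to0$ such that
$$T_n=e^{-n\epsilon_n}p_ne^{n\Theta}$$
has modulus less than $1$ on that set. On the rest of $Q$ we have $\operatorname{Re}(p_n'/p_n)\le0$, hence $\operatorname{Re}(T_n'/T_n)\le-n/2$. Consequently,
$$|T_n'(\zeta)|\ge n/2\qquad\text{if }\zeta\in Q\text{ and }T_n(\zeta)=-1 .\tag{8}$$

**Step 2: a model away from $S$ and the real axis.** The function $\Phi^2$ is holomorphic in the simply connected domain $\mathbb C^+\setminus S$. Its only zero is a triple zero at $b$. So $\tau=(3\Phi/4)^{2/3}$ is holomorphic there, and we take the branch that is negative on $\gamma$. It maps the upper halves of $D_\infty$, $D_1$ and $D_0$ into the sectors
$$|\arg\tau|<\pi/3,\qquad\pi/3<\arg\tau<\pi,\qquad-\pi<\arg\tau<-\pi/3,$$
respectively. With $x=n^{2/3}\tau$ and $\varpi=e^{2\pi i/3}$, put
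$$y_\infty=\operatorname{Ai}(x),\qquad y_0=\varpi\operatorname{Ai}(\varpi x),\qquad y_1=\bar\varpi\operatorname{Ai}(\bar\varpi x),\qquad\widetilde T_n=y_0/y_1 .$$
We use the following facts [12, Chapter 11].

- The identity $y_0+y_1+y_\infty=0$ holds.
- We have $\operatorname{Ai}(x)\sim e^{-\frac23x^{3/2}}/(2\sqrt\pi x^{1/4})$ at infinity, uniformly in closed sectors that omit the negative axis.
- The zeros $x_j$ of $\operatorname{Ai}$ are simple and negative, and $|\operatorname{Ai}'(x_j)|\to\infty$.

It follows that $\frac1n\log|y_j|$ tends to $-|\varphi|/2$ on $D_j$ and to $|\varphi|/2$ on the other two regions. The convergence is locally uniform off the closed arc that separates those two regions. In particular $\frac1n\log|\widetilde T_n|\to-\sigma$ on $D^+=(D\cap\mathbb C^+)\setminus S$. Also
$$\frac{\widetilde T_n}{1+\widetilde T_n}=-\frac{y_0}{y_\infty},\qquad\frac1{1+\widetilde T_n}=-\frac{y_1}{y_\infty},$$
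so $\widetilde T_n/(1+\widetilde T_n)$ satisfies (a) in $\mathbb C^+\setminus S$.

**Step 3: gluing.** The domain $D^+$ is simply connected. On its compact subsets we can write, for large $n$,
$$T_n=e^{-n\Phi_n},\qquad\widetilde T_n=e^{-n\widetilde\Phi_n},$$
with holomorphic functions $\Phi_n,\widetilde\Phi_n\to\Phi$. Indeed, the real parts converge, and multiples of $2\pi i/n$ may be added freely.

Choose symmetric open sets $U\Subset U_1\Subset U_2\Subset\mathbb C\setminus\mathbb R^-$. Let $\chi\in C_c^\infty(D)$ be symmetric, with $0\le\chi\le1$, and equal to $1$ near $Q\cup(\overline{U_2}\cap\mathbb R)$. In the upper half of $U_2$ define
$$T_n^*=\begin{cases}T_n&\text{where }\chi=1,\\ \exp\big(-n[\chi\Phi_n+(1-\chi)\widetilde\Phi_n]\big)&\text{where }0<\chi<1,\\ \widetilde T_n&\text{where }\chi=0,\end{cases}$$
and extend by reflection. Then $K_n^*=T_n^*/(1+T_n^*)$ is a smooth map from $U_2$ to the sphere, and it satisfies (a) and (b). On compact subsets of $U_2\cap D^+$,
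$$T_n^*=e^{-n\Phi_n^*},\qquad\Phi_n^*\to\Phi\ \text{ with all derivatives},\qquad\Phi'\ne0 .\tag{9}$$

**Step 4: the poles.** Since $\overline{D_0}\cap\overline{D_1}=\Gamma$, property (a) shows that the poles of $K_n^*$ in $\overline{U_1}$ approach $\Gamma$.

Near each pole $\beta$ we have $|\zeta-\beta||K_n^*(\zeta)|\le C$, with $C$ independent of $n$ and $\beta$. In $Q$ this follows from (8), and along the interior of $\gamma$ from (9). Near $b$ it follows from the constancy of the Wronskian: the residue of $y_0/y_\infty$ at $x_j$, in the variable $x$, is a constant times $\operatorname{Ai}'(x_j)^{-2}$.

The pole-counting measures, divided by $n$, converge weakly to $\mu_1$. It is enough to check this locally.

- Inside $Q$, the subharmonic functions $\frac1n\log|1+T_n|$ are uniformly bounded above and tend to $\max(-\sigma,0)$ off $\Gamma$. So they converge in $L^1_{\rm loc}$, and their Riesz measures converge to $\mu_1$.
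- Near $b$, the same argument applies to $\frac1n\log|y_\infty|\to\varphi/2$.
- Along the interior of $\gamma$, the poles are the solutions of $n\Phi_n^*\in\pi i+2\pi i\mathbb Z$. By (9), their limiting density is $|d\Phi|/(2\pi)$.

By (7), there are $Mn+o(n)$ poles.

**Step 5: restoring analyticity.** The map $K_n^*$ satisfies $\bar\partial K_n^*=\kappa_n\partial K_n^*$, where $\kappa_n=\bar\partial\Phi_n^*/\partial\Phi_n^*$ in the gluing region and $\kappa_n=0$ elsewhere. Multiply $\kappa_n$ by a symmetric cutoff that is supported in $U_2$ and equals $1$ on $U_1$. By (9), the resulting functions tend to $0$ in $C^1$, and they have a common compact support.

For such coefficients and large $n$, the Beltrami equation $\bar\partial\psi_n=\kappa_n\partial\psi_n$ has a unique solution $\psi_n=\zeta+O(1/\zeta)$. It is a diffeomorphism of $\mathbb C$, and $\psi_n-\mathrm{id}\to0$ in $C^1$. This follows from the usual Neumann series, since the Beurling transform is bounded on compactly supported Hölder functions [3, Chapters 4 and 5]. By uniqueness, $\psi_n$ is symmetric.

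The function $K_n=K_n^*\circ\psi_n^{-1}$ is meromorphic on $\psi_n(U_1)\supset U$. Since $\psi_n\to\mathrm{id}$ in $C^1$, it inherits (a), (b) and (c). ∎

The closed set $\overline{D_0}$ avoids $\mathbb R^-$, and $\operatorname{Re}\zeta\ge\min g$ on it. Together with the continuity of $g$, this gives the following observation.

> **(∗)** Let $\eta>0$. Every parabola $\operatorname{Re}\sqrt\zeta=\delta$ with $\delta$ small enough leaves $\overline{D_0}$ strictly on its right. Every large enough circle with a given centre encloses $\overline{D_1}$. On these curves $|g+\rho|<\eta$.

**Proposition 4.2.** *Let $\rho'<\rho$ and $a'>a$. For large $n$ there is a method with $Mn+o(n)$ nodes that is $e^{-n\rho'}$-accurate on $\mathbb R^-$ and has weights at most $e^{na'}$. Its non-real nodes and their weights come in conjugate pairs.*

*Proof.* Take $\eta<\rho-\rho'$, and a parabola and a circle as in (∗). Enlarge the circle so that the part of the parabola outside it lies in $\operatorname{Re}\zeta<-\rho$. Let $U_0$ be the domain inside the circle and to the right of the parabola. Take $K_n$ from Proposition 4.1, with $U\supset\overline{U_0}$.

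Apply Lemma 2.4 to $K_n(z/n)$ on $nU_0$. By (a), the numerators in the first two integrals are $e^{n(g+o(1))}\le e^{-n(\rho-\eta-o(1))}$. The third integral is $O(e^{-n\rho})$. The contours stay at distance at least $n\delta^2$ from $\mathbb R^-$, so the accuracy follows. By (c) and Lemma 3.4, the weights are at most $e^{n(a+o(1))}$. ∎

## 5 Lower bound

We compare an arbitrary method with the function just constructed. This is a complex form of de la Vallée Poussin's argument, as in [14]. The bound on the weights supplies a second curve, around $S$, on which the comparison is possible.

**Proposition 5.1.** *Let $\rho'>\rho$ and $a'<a$. Every method that is $e^{-n\rho'}$-accurate on $\mathbb R^-$ and has weights at most $e^{na'}$ has at least $Mn-o(n)$ nodes. If $u=u_*$, the assumption on the weights can be dropped.*

*Proof.* We may assume $N\le Mn$. Put $\eta=(\rho'-\rho)/5$.

**The outer curve.** The function $h(x)=\log\frac{1+x}{|1-x|}$ satisfies $\int_0^\infty h(x)\,dx/x=\pi^2/2$, and
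$$\mathcal G(s,s')\le h\Big(\frac{\operatorname{Re}s}{\operatorname{Re}s'}\Big),\qquad\mathcal G(s,s')\le h\Big(\frac{|s|}{|s'|}\Big).$$
Fix $\Lambda$ with $\pi^2M<2\eta\log\Lambda$. By averaging, for any positive $x_1,\dots,x_N$ and $y$, the interval $[y,\Lambda y]$ contains a point $x$ with $\sum_jh(x/x_j)\le\eta n$.

Fix $\delta$ small and $X$ large, independently of $n$ and of the method. We obtain:

- a parabola $\operatorname{Re}\sqrt\zeta=x\in[\delta/\Lambda,\delta]$ on which $V_0(n\zeta)\le\eta n$;
- a circle $|\zeta+\rho'|^{1/2}=x'\in[X,\Lambda X]$ on which $V_{n\rho'}(n\zeta)\le\eta n$.

We require that all curves in these two ranges satisfy (∗), that $\delta^2<\rho'$, and that $4\sqrt{\rho'}\,\delta<\eta$. For large $n$, Lemma 2.5 then bounds $|e^{n\zeta}-R(n\zeta)|$ on the parabola, and $|R(n\zeta)|$ on the circle, by $e^{-n(\rho+3\eta)}$.

Let $U_n$ be the domain inside the circle and to the right of the parabola. Take $K_n$ from Proposition 4.1, on a fixed set $U$ that contains all possible $\overline{U_n}$. Consider
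$$\Delta(\zeta)=e^{n\zeta}K_n(\zeta)-R(n\zeta).$$
By (a), the function $e^{n\zeta}(K_n-1)$ on the parabolic arc, and the function $e^{n\zeta}K_n$ on the circular arc, have modulus $e^{n(g+o(1))}\ge e^{-n(\rho+2\eta)}$. So on each arc $\Delta$ equals the corresponding function times $1+o(1)$.

The limits in (a) are limits of harmonic functions, so their gradients converge too. By the Cauchy–Riemann equations and (7), the winding number of $\Delta$ along $\partial U_n$ is
$$\frac n{2\pi}\int_{\partial U_n}\frac{\partial g}{\partial\mathbf n}\,|d\zeta|+o(n)=-(2M-|\nu|)\,n+o(n),\tag{10}$$
where $\mathbf n$ is the outer normal.

If $u=u_*$, then $\nu=0$. The function $\Delta$ has at most $N+Mn+o(n)$ poles in $U_n$, and by (10) it has at least $2Mn-o(n)$. This proves the proposition in that case.

**The inner curve.** Let $u<u_*$, and take $a''\in(a',a)$. Let $Q_x$ be the rectangle around $S$ with margin $x$. Fix $\delta'$ so small that $Q_{2\delta'}$ is relatively compact in $D$ and in all the $U_n$, and that $\operatorname{Re}\zeta-|\sigma|>a''$ on it.

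Choose $x\in[\delta',2\delta']$ such that $\partial Q_x$ avoids the poles of $K_n$ and has distance at least $\delta'/(3N)$ from each $\beta_j/n$. On $\partial Q_x$, the bound on the weights gives $|R(n\zeta)|\le e^{n(a'+o(1))}$. On the other hand,
$$|K_n|\ge\tfrac12\min\big(1,|K_n/(1-K_n)|\big),$$
so (b) gives $|e^{n\zeta}K_n|\ge e^{n(a''-o(1))}$ there.

Hence $\Delta$ and $K_n$ have the same winding number along $\partial Q_x$. By (b) it equals $|\nu|n-p+o(n)$, where $p$ is the number of poles of $K_n$ in $Q_x$.

Apply the argument principle in $U_n\setminus Q_x$ and use (10). The number of poles of $\Delta$ in this domain is at least
$$(2M-|\nu|)n+|\nu|n-p-o(n)=2Mn-p-o(n).$$
By (c), it is at most $N+Mn-p+o(n)$. Therefore $N\ge Mn-o(n)$. ∎

**Corollary 5.2.** *If $L\to\infty$ and $\log W/L\to\alpha\in(0,\infty]$, then $N_{\mathbb R^-}(e^{-L},W)/L\to F(\alpha)$, where $F(\infty)=F(\alpha_*)$.*

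*Proof.* If $a/\rho<\alpha$, apply Proposition 4.2 with $\rho'$ close to $\rho$ and $n=L/\rho'$. This shows that the upper limit is at most $M/\rho$. If $a/\rho>\alpha$, or if $u=u_*$, Proposition 5.1 shows in the same way that the lower limit is at least $M/\rho$. Now use the continuity of $F$. ∎

*Remark 5.3.* By (10), the winding number per node has modulus $(2M-|\nu|)/M$. It equals $2$ at $u=u_*$, which is the familiar factor of 2 of Gauss quadrature and best approximation [15]. It is less than $2$ as soon as the constraint on the weights is active.

## 6 Small weights

**Proposition 6.1.** *Let $A=\log W\ge\log2$. If $L\to\infty$ and $A/L\to0$, then*
$$N_{\mathbb R^-}(e^{-L},W)\sim\frac2{\pi^2}\,L\log\frac LA .$$

*Proof.* Fix $0<\eta<1/12$ and write $s=\sqrt z$. Constants may depend on $\eta$. For $0<\vartheta<\pi/2$ we have
$$\int_0^\infty\big[\mathcal G(s,xe^{i\vartheta})+\mathcal G(s,xe^{-i\vartheta})\big]\frac{dx}x=2\pi\min\Big(\frac\pi2-\vartheta,\ \frac\pi2-|\arg s|\Big).\tag{11}$$
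Indeed, both sides depend only on $\arg s$, vanish on the imaginary axis, and have the same Laplacian.

**Lower bound.** We may assume $N\le L^2$. Consider the two segments
$$\arg z=\pm\Big(\frac\pi2-2\eta\Big),\qquad\frac{A+6\log L}{\sin2\eta}\le|z|\le\eta^2L .$$
Remove the points within distance $L^{-3}$ of a node, which have total length at most $4/L$. At the remaining points $|R|\le L^5W\le|e^z|/2$, so $|e^z-R|\ge1$. By (3), $V_0\ge(1-4\eta)L$ there.

These points have measure $(1+o(1))\log(L/A)$ with respect to $d|s|/|s|$. We integrate over them and apply (11), with $\vartheta=\pi/4-\eta$, to each node. This gives
$$N\Big(\frac{\pi^2}2+2\pi\eta\Big)\ge(1-4\eta-o(1))\,L\log\frac LA .$$

**Upper bound.** Put $m=\frac2{\pi^2}(1+6\eta)L$. Let $\mathcal B$ be the Blaschke product of the right half-plane with zeros $e^{j/m}e^{\pm i\pi/4}$, for the integers $j$ with $\sqrt A/\Lambda\le e^{j/m}\le\Lambda\sqrt L$. Consider the set
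$$\Sigma=\{s:\ \eta\sqrt A\le|s|\le2\sqrt L,\ |\arg s|\le\pi/4+\eta\}.$$

The quantity $-\frac1m\log|\mathcal B(s)|$ is a Riemann sum for a truncation of (11), with $\vartheta=\pi/4$. The integrand is nonnegative and decays exponentially in $|\log(x/|s|)|$. We may cut off its logarithmic singularity at a large height, after which the Riemann sums converge uniformly on $\Sigma$. So, if $\Lambda$ is a large constant and $L$ is large,
$$-\log|\mathcal B|\ge m\,\frac{\pi^2}2(1-2\eta)>(1+3\eta)L\qquad\text{on }\Sigma .$$
Define
$$T(z)=e^{(1+3\eta)L}\,\mathcal B(s)\Big(\frac{s-2\sqrt L}{s+2\sqrt L}\Big)^{\lceil16L\rceil},\qquad K=\frac T{T+\lambda},$$
where $\lambda$ is a random point of the annulus $1<|\lambda|<e^{\eta L}$, with density $(2\pi\eta L|\lambda|^2)^{-1}$.

We apply Lemma 2.4 on $U=\{\operatorname{Re}s>L^{-3},\ |z|<4L\}$. Almost surely, the poles of $K$ are simple and avoid $\partial U$. Their number is at most the degree of $T$ in $s$, which is $m\log(L/A)+O(L)$. The integrands are bounded as follows.

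- On the parabola, each of the $O(L\log L)$ Blaschke factors has modulus $1-O(L^{-3})$. Hence $|e^z(1-K)|=O(e^{-(1+2\eta)L})$.
- On the part of the circle where $\operatorname{Re}z\ge-2L$, we have $|\arg s|\le\pi/3$, so $|T|\le e^{2L}3^{-8L}$. Hence $|e^zK|=O(e^{-2L})$.
- On the rest of the circle, $|e^z|\le e^{-2L}$. Also $\mathbb E|K|=O(1)$, as one sees by separating the event $|T+\lambda|<|T|/2$.
- On the tails of the parabola, $\operatorname{Re}z\le-3L$.

The contours have distance at least $L^{-6}$ from $\mathbb R^-$. So the expected uniform error is $o(e^{-L})$.

The weight at a pole $\beta$ has modulus $|e^\beta\lambda/T'(\beta)|$. The change of variables $\lambda=-T(z)$ gives
$$\mathbb E\sum_j|w_j|^2=\frac1{2\pi\eta L}\int_{U\cap\{1<|T|<e^{\eta L}\}}|e^{2z}|\,d\mathrm{Area}(z).$$
Since $|T|<1$ on $\Sigma$, the domain of integration lies in $\{|z|\le\eta^2A\}\cup\{|\arg z|\ge\pi/2+2\eta\}$. The integral is therefore $O(W^2)$, and the expectation is $o(W^2)$.

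By Markov's inequality, some $\lambda$ gives accuracy $e^{-L}$ and weights at most $W$. Letting $\eta\to0$ in both bounds completes the proof. ∎

*Proof of Theorem 2.2.* Every sequence of pairs $(L,W)$ with $L\to\infty$ and $W\ge2$ has a subsequence along which $\log W/L$ converges in $[0,\infty]$. Corollary 5.2, Proposition 6.1 and (1) therefore give the uniform asymptotics. The value $F(\alpha_*)$ was computed in Remark 3.5.

The function $F$ is nonincreasing, because $N_{\mathbb R^-}(\varepsilon,W)$ is nonincreasing in $W$. The ratio $M/\rho$ is real-analytic and unbounded for $u\in(0,u_*)$, so it is constant on no interval. Hence $F$ decreases strictly on $(0,\alpha_*]$. ∎

## 7 Discs and queuing theory

Accuracy on $B(-\lambda t,\lambda t)$ is sufficient for fluid queues [5]. It is also necessary for a method that is to approximate $e^{tQ}$, in an operator norm, for all Markov generators $Q$ with uniformization rate $\lambda$. This is because the eigenvalues of cyclic generators with rates at most $\lambda$ are dense in $B(-\lambda,\lambda)$. For long times the trade-off has an elementary form.

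**Theorem 7.1.** *Fix $\alpha\in(0,\infty]$. If $L\to\infty$, $r/L\to\infty$ and $\log\log r=o(L)$, then*
$$N_{B(-r,r)}(e^{-L},e^{\alpha L})\sim\frac{G(\alpha)}\pi\sqrt{2rL},\qquad G(\alpha)=\int_0^1\max\Big(1,\frac{1-y^2}{\alpha+y^2}\Big)dy .$$

Thus $G(\alpha)=1$ exactly when $\alpha\ge1$. In this regime, methods of asymptotically least cost need weights of size $\varepsilon^{-1+o(1)}$.

*Proof.* Put $\Omega=B(-r,r)$ and $Y=\sqrt{2rL}$, so that $L=o(Y)$ and $Y=o(r)$. We use the coordinates $z=Lx+iYy$. For bounded $x$ and $y$,
$$|z+r|^2-r^2=2rL\,(x+y^2+o(1)).\tag{12}$$
So near the origin $\partial\Omega$ is the curve $x=-y^2+o(1)$.

**Upper bound.** We may assume $\alpha<\infty$. Fix a small $\eta>0$ and put $y_1=1+\eta$. On $[-y_1,y_1]$, approximate
$$\min\big(\alpha-\eta,\ \max(1-2y^2,\ \eta-y^2)\big)$$
closely by an even real polynomial $h$, so that $-y^2<h<\alpha$ and $h(y_1)<-1$. Then choose an even real polynomial $p$ with
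$$p>1,\qquad p\,(h+y^2)>1-y^2 .$$
This can be done so that $\int_0^{y_1}p\le G(\alpha)+O(\eta)$. Set
$$\Xi(z)=\int_0^zp\Big(\frac{z'}{iY}\Big)dz'-L\,p\Big(\frac z{iY}\Big)h\Big(\frac z{iY}\Big),\qquad K=\frac1{1+e^\Xi}.$$
For bounded $x$ and $y$,
$$\Xi'=p(y)+o(1),\qquad\operatorname{Re}\Xi=L\big[p(y)(x-h(y))+o(1)\big].$$
In particular $\operatorname{Re}\Xi'>0$, so $\Xi$ is univalent on a rectangle containing the domain $U$ defined next.

Let $\mathcal C$ be the circle $|z+r|=r+\delta L$, with $\delta$ small. Let $U$ be bounded by $\mathcal C$, by a line $x=X$ with $X$ large, and by two level curves of $\operatorname{Im}\Xi$ with values in $2\pi\mathbb Z$ that lie at $y=\pm y_1+o(1)$.

The poles of $K$ in $U$ solve $\Xi(\beta)\in\pi i+2\pi i\mathbb Z$. There are at most $\frac Y\pi\big(\int_0^{y_1}p+o(1)\big)$ of them, and they lie at $x=h(y)+o(1)$. The weights $e^\beta/\Xi'(\beta)$ are therefore at most $e^{\alpha L}$ in modulus.

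In Lemma 2.4, the logarithms of the numerators, divided by $L$, are bounded up to $o(1)$ by:

- $-y^2-p\,(h+y^2)+O(\delta)$ on $\mathcal C_0$;
- $X-p\,(X-h)$ on the line $x=X$;
- $h(y_1)$ on the level curves, where $e^\Xi>0$;
- $-y_1^2+\delta$ on $\mathcal C\setminus\mathcal C_0$.

All four are uniformly less than $-1$. The integral of the kernel over the contours is $O(\log r)=e^{o(L)}$, so the method is $e^{-L}$-accurate. Now let $\eta\to0$.

**Lower bound.** We may assume $N=O(Y)$. The Green function of the exterior of $\Omega$ is
$$\mathcal G_\Omega(z,\beta)=\frac12\log\Big(1+\frac{(|z+r|^2-r^2)(|\beta+r|^2-r^2)}{r^2|z-\beta|^2}\Big).$$
Put $V=\sum_j\mathcal G_\Omega(\cdot,\beta_j)$. The maximum principle gives $|R|e^{-V}\le2$ outside $\Omega$.

If $\alpha<1$, fix $\alpha'\in(\alpha,1)$. Otherwise put $\alpha'=1$. Consider the curve $z(y)$ given by
$$x=\min(\alpha',1-2y^2),\qquad|y|\le1-\eta,$$
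and let $d(y)=x+y^2>0$ on it.

For $\delta<\eta$, we apply the two-constants theorem in $B(z(y),\delta Y)\setminus\Omega$. In this set, $\log|R|-V$ and $\log|Re^{-z}-1|-V$ are subharmonic and bounded above by $O(L)$. On the part of the boundary that lies in $\partial\Omega$, they are at most $-L(y^2-O(\delta))$ and $-L(1-y^2-O(\delta))$, respectively. The rest of the boundary has harmonic measure $o(1)$ at $z(y)$, since this point has distance $O(L)=o(Y)$ from $\Omega$. As $\delta$ is arbitrary, we obtain, uniformly on the curve,
$$|R|e^{-V}\le e^{-L(y^2-o(1))},\qquad|Re^{-z}-1|e^{-V}\le e^{-L(1-y^2-o(1))}.\tag{13}$$

We claim that
$$V(z(y))\ge L(1-y^2-o(1))\tag{14}$$
outside a set of $y$ of measure $o(1)$. Where $x=1-2y^2$, this follows from (13) and the inequality $1\le|Re^{-z}|+|Re^{-z}-1|$.

On the vertical part $x=\alpha'$, which occurs only for $\alpha<1$, remove the points within distance $1/L$ of a node. The integral in $y$ of $\sum_j|z-\beta_j|^{-1}$ over the remaining points is $O(\log r)=e^{o(L)}$. Hence $|R|\le e^{(\alpha+o(1))L}\le|e^z|/2$ outside a set of measure $o(1)$. The second inequality in (13) then gives (14).

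Place the measure $Y\,dy/(2\pi L\,d(y))$ on the curve. By (12), its Green potential at a point $z(y_0)$ of the curve is at most
$$\int\frac12\log\Big(1+\frac{(4+o(1))L^2d(y)d(y_0)}{Y^2(y-y_0)^2}\Big)\frac{Y\,dy}{2\pi L\,d(y)}\le1+o(1).$$
Here we substituted $t=Y(y-y_0)/L$ and used $\int_{\mathbb R}\frac12\log(1+4d^2/t^2)\,dt=2\pi d$. By the maximum principle, the same bound holds at every point outside $\Omega$, and in particular at each node.

Integrating (14) against this measure gives
$$(1+o(1))\,N\ge\frac Y{2\pi}\int_{|y|\le1-\eta}\frac{1-y^2}{d(y)}\,dy-o(Y).$$
Finally, let $\eta\to0$ and $\alpha'\to\min(\alpha,1)$. ∎

## 8 Conclusions

The results have a direct meaning for the error proxy $\varepsilon+\mathsf u\max|w_j|$ of [5], where $\mathsf u$ is the unit roundoff. On the half-line, bringing this quantity below $\mathsf u^\kappa$, for fixed $0<\kappa<1$, takes asymptotically
$$\kappa\,F(1/\kappa-1)\,\log(1/\mathsf u)$$
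nodes as $\mathsf u\to0$. The fraction $1/(1+\alpha_*)\approx0.85$ of the working digits is thus available at Halphen's rate, and any larger fraction costs strictly more per digit. Reaching $3\mathsf u$ takes asymptotically $\frac2{\pi^2}\log(1/\mathsf u)\log\log(1/\mathsf u)$ nodes. On the discs of Theorem 7.1, only half of the working digits are available at the unconstrained cost.

All our statements are asymptotic, and the constructions have not been tuned for small $N$. Two problems remain open: the trade-off on discs whose radius is comparable to $\log(1/\varepsilon)$, and the design of a constrained version of the AAA-based algorithm of [5] that attains these limits.

## References

1. J. Abate, W. Whitt, A unified framework for numerically inverting Laplace transforms, *INFORMS J. Comput.* 18 (2006).
2. A. I. Aptekarev, Sharp constants for rational approximations of analytic functions, *Sb. Math.* 193 (2002).
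3. K. Astala, T. Iwaniec, G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.
4. W. J. Cody, G. Meinardus, R. S. Varga, Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems, *J. Approx. Theory* 2 (1969).
5. N. Deniskin, F. Poloni, Error analysis of Abate–Whitt methods for Inverse Laplace Transforms and a new algorithm for queuing theory applications, arXiv:2510.14799.
6. B. Dingfelder, J. A. C. Weideman, An improved Talbot method for numerical Laplace transform inversion, *Numer. Algorithms* 68 (2015).
7. D. Drasin, The inverse problem of the Nevanlinna theory, *Acta Math.* 138 (1977).
8. A. A. Gonchar, E. A. Rakhmanov, Equilibrium distributions and degree of rational approximation of analytic functions, *Math. USSR-Sb.* 62 (1989).
9. A. Horning, L. N. Trefethen, Quadrature formulas from rational approximations, arXiv:2507.14971.
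10. M. López-Fernández, C. Palencia, A. Schädle, A spectral order method for inverting sectorial Laplace transforms, *SIAM J. Numer. Anal.* 44 (2006).
11. A. P. Magnus, On the use of the Carathéodory–Fejér method for investigating "1/9" and similar constants, in *Nonlinear Numerical Methods and Rational Approximation*, Reidel, 1988.
12. F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974.
13. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
14. L. N. Trefethen, Rational Chebyshev approximation on the unit disk, *Numer. Math.* 37 (1981).
15. L. N. Trefethen, The factor of 2 in rational approximation, arXiv:2612.10706.
16. L. N. Trefethen, J. A. C. Weideman, T. Schmelzer, Talbot quadratures and rational approximations, *BIT* 46 (2006).
17. F. Xue, T. Zhang, Pole rigidity in root-optimal rational approximation of the exponential on infinite sectors, arXiv:2611.19119.
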